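# Lazy Diffusion Control: Framework, Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen diffusion model can be steered toward a reward by a side network that corrects its score at every denoising step. We determine how many of these calls are needed. We study the KL-regularized objective in continuous time, with exact pretrained scores, bounded data in $\mathbb R^d$, and Lipschitz rewards whose range is $R$ times the regularization strength. The backbone is free to use, but the reward is accessible only through calls with outputs of polynomial length.

For regret $1/10$ and $R\ge 8$, the worst-case number of calls is
$$\min\{d,\sqrt{d\,e^{R}}\},$$
up to powers of $R$ and logarithms. The upper bound holds the last correction constant and refreshes it when a statistic of the backbone's posterior is large. For constant $R$, the optimal rate $\sqrt d$ is attained by watching only the exposed denoiser outputs. If each call must instead be scheduled at the previous one, nearly $d$ calls are necessary. When the pretrained scores satisfy a dimension-free one-sided Lipschitz bound, a fixed schedule needs a number of calls that is polylogarithmic in $d$ and polynomial in $R$.

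## 1 Introduction

A pretrained diffusion model can be adapted to a reward without changing its weights. One adds a correction to its noise prediction and penalizes the resulting change in the reverse process (Uehara et al., 2024; Tang, 2024). Yang et al. (2026) formulate this as a linearly-solvable MDP (LS-MDP; Todorov, 2006). Their Diffusion Controller (DiffCon) computes the correction with a side network that reads the exposed outputs of the frozen backbone.

The premise of this design is that the correction is lightweight compared with the score. Yet it is recomputed at every step, and when it comes from backpropagation or Monte Carlo rollouts, one evaluation can cost more than a backbone step. Practitioners often reuse stale guidance to save this cost. To our knowledge, no general result says how much reuse is possible, or whether the exposed outputs help.

### 1.1 Our contribution

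We count the calls to the side network that are needed to come within $\varepsilon$ of the optimal KL-regularized value. As in Proposition 2 of Yang et al. (2026), the pretrained score is exact, and the data and the reward are bounded. We also take the small-step limit and assume a Lipschitz reward, whose Lipschitz constant enters only logarithmically. Let $R$ be the range of the reward divided by the regularization strength.

| Backbone | Rule for the call times | Calls sufficient | Calls necessary |
|---|---|---|---|
| one-sided $L$-Lipschitz score | fixed schedule | $\widetilde{\mathcal O}(L/\varepsilon)$ | |
| arbitrary | fixed, or set at the previous call | $\widetilde{\mathcal O}(d/\varepsilon)$ | $\widetilde\Omega(d)$ |
| arbitrary | watch the exposed outputs | $\widetilde{\mathcal O}(e^R\sqrt d/\varepsilon)$ | $\widetilde\Omega(\sqrt d)$ |
| arbitrary | any use of the backbone | $\widetilde{\mathcal O}(\min\{d,\sqrt{de^R}\}/\varepsilon)$ | $\widetilde\Omega(\min\{d,\sqrt{de^R}\})$ |

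The lower bounds are worst-case, for $\varepsilon=1/10$, $R\ge8$ and outputs of polynomial length. Tildes hide logarithms and powers of $R$. Three conclusions follow.

- **The correction can be updated sparingly.** For constant $R$ and $\varepsilon$, about $\sqrt d$ updates suffice for every data distribution. For smooth backbones, the dimension enters only logarithmically.
- **Gray-box access gives a quadratic saving.** For constant $R\ge8$, watching the denoiser reduces the worst-case number of calls from about $d$ to about $\sqrt d$.
- **The saving ends at $R\approx\log d$.** This holds even with unlimited computation on the backbone between calls.

We bound the number of calls, not the size of the side network or the cost of training it. We do not claim that the trigger in the last row is efficiently computable.

### 1.2 Related work

**Theory of reward-guided diffusion.** Chang et al. (2026) and Zhu et al. (2026) bound the error of samplers driven by estimated guidance. Moitra et al. (2026a,b) study which reward tilts can be sampled in polynomial time. We ask how often the optimal guidance has to be evaluated.

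**Step and query complexity.** Benton et al. (2024) and Conforti et al. (2025) obtain step counts nearly linear in $d$ through martingale properties of the score. We use the same connection to stochastic localization (Eldan, 2013; Montanari, 2023). Xun and Price (2026) prove an $\widetilde\Omega(\sqrt d)$ bound on score queries by hiding the size of a random codebook. The preprint arXiv:2612.31494 mixes codebooks of increasing sizes, and we borrow this construction. Those bounds concern an unknown backbone. Ours concern a backbone that is known and free to evaluate.

**Caching and event-triggered control.** Guidance reuse and adaptive caching are established heuristics (Dinh et al., 2024; Lv et al., 2025; Liu et al., 2025). The distinction between event-triggered and self-triggered control is classical (Åström and Bernhardsson, 2002; Heemels et al., 2012). Fukasawa (2014) and Gobet and Landon (2014) find asymptotically optimal stopping times for discretizing a given stochastic integral. Our bounds are non-asymptotic, and our triggers do not observe the process that they track.

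**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote absolute constants. The squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most the KL divergence in either direction.

## 2 Preliminaries

**Diffusion models.** Fix a prompt and let $X\sim p$ be the clean sample. We index time by the signal-to-noise ratio $t=\bar\alpha/(1-\bar\alpha)$ and rescale the noisy sample $x$ to $Y_t=\sqrt{\bar\alpha}\,x/(1-\bar\alpha)$. Then $Y_t=tX+B_t$, where $B$ is an independent Brownian motion, and $X=\lim_{t\to\infty}Y_t/t$.

Let $P$ be the law of $Y$ and $(\mathcal F_t)$ its filtration. The posterior of $X$ is
$$\pi_t(dx)\propto e^{\langle x,Y_t\rangle-t|x|^2/2}\,p(dx),$$
with mean $m_t$ and covariance $\Sigma_t$. The mean is the exposed denoiser output: for the exact noise predictor $\epsilon_0$, it equals $(x-\sqrt{1-\bar\alpha}\,\epsilon_0)/\sqrt{\bar\alpha}$. The small-step limit of the pretrained sampler satisfies the standard localization equations
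$$dY_t=m_t\,dt+dW_t,\qquad dm_t=\Sigma_t\,dW_t,\qquad d\Sigma_t=-\Sigma_t^2\,dt+d(\text{martingale}),\tag{1}$$
where $W$ is a $P$-Brownian motion.

**KL-regularized control.** Adding $s$ to $\epsilon_0$ adds the drift $v=-s/\sqrt t$ to $Y$. A nonanticipative control $v$ is admissible if the stochastic exponential of $\int\langle v,dW\rangle$ is a uniformly integrable martingale. It then defines the controlled law $P^v$. With the regularization strength absorbed into the reward $r$, the LS-MDP objective becomes
$$J(v)=\mathbb E^v\Big[r(X)-\frac12\int_0^\infty|v_t|^2dt\Big].$$

**Assumption 1.** After rescaling, $p$ is supported in the unit ball. On this support, $r$ is $G$-Lipschitz and takes values in $[0,R]$, where $G,R\ge1$.

For $\varepsilon\in(0,1)$, put $\Lambda=R+\log(2dG/\varepsilon)$. The notation $\widetilde{\mathcal O}$ hides a fixed power of $\Lambda$.

Let $q\propto e^rp$, and define $Q,\pi^q_t,m^q_t,\Sigma^q_t$ from $q$ as above. The optimal control is $u_t=m_t^q-m_t$, its law is $Q$, and its value is $J^\star=\log\mathbb E_pe^r$. By Girsanov's theorem, the regret of $v$ is
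$$J^\star-J(v)=D_{\rm KL}(P^v\|Q)=\frac12\mathbb E^v\int_0^\infty|u_t-v_t|^2dt.\tag{2}$$
We have $Q\le e^RP$ and $\pi_t^q\le e^R\pi_t$. Hence, for every finite stopping time $\sigma$,
$$\frac12\mathbb E_Q\Big[\int_\sigma^\infty|u_t|^2dt\,\Big|\,\mathcal F_\sigma\Big]=D_{\rm KL}(\pi^q_\sigma\|\pi_\sigma)\le R.\tag{3}$$

## 3 Lazy Diffusion Control

### 3.1 Framework

An *$(N,b)$-controller*, with $N,b\ge1$, has two parts.

- The **side network** is called at most $N$ times. Each call returns $b$ bits, which may be any function of the reward and the path so far.
- The **wrapper** chooses the control and the call times. Both may be arbitrary nonanticipative functions of the path and the outputs received so far. The wrapper knows $p,R,G,\varepsilon$, but the same wrapper must serve every reward.

For example, the wrapper may combine cached DiffCon outputs with fresh values of $\epsilon_0$, or query the backbone at other points. It steers a single trajectory and cannot see future noise or restart.

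A controller is *self-timed* if its first call time is fixed and each later call time is determined at the previous call. Fixed schedules are a special case.

**Our goal.** We seek the smallest $N$ such that every backbone has a controller with regret at most $\varepsilon$ for every reward satisfying Assumption 1.

### 3.2 Burst Scheduling

Let $A\ge1$. An *$A$-monitor* is a continuous adapted process $\lambda_t\in[0,4]$ such that
$$\Sigma_t\preceq\lambda_tI,\qquad\Sigma_t^q+u_tu_t^\top\preceq A\lambda_tI.$$
The matrix $\Sigma_t^q+u_tu_t^\top$ is the second moment of $X-m_t$ under $\pi_t^q\le e^R\pi_t$. This gives two monitors that do not depend on the reward:
$$\lambda_t^{\rm out}=\|\Sigma_t\|_F\quad(A=e^R),\qquad\lambda_t^{\rm tail}=\sup_{|\theta|=1,\ \nu\le e^R\pi_t}\mathbb E_\nu\langle\theta,X-m_t\rangle^2\quad(A=1),$$
where $\nu$ ranges over probability measures. Both are continuous because $\pi_t$ is continuous in total variation. By (1), $(\lambda_t^{\rm out})^2$ is the rate of quadratic variation of $m_t$, so it can be read from the exposed outputs.

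**Algorithm 1.** The inputs are a monitor $\lambda$, a power of two $T\ge1$, and an integer $M\ge1$. A *burst of width $h$* started at time $\sigma$ runs on $[\sigma,\sigma+h)$ and schedules calls at $\sigma+ih/M$ for $i=0,\dots,M$.

1. Start a burst of width $T$ at time $0$.
2. For each $h\in\{T/2,T/4,\dots\}$, start a burst of width $h$ whenever $\lambda_t\ge1/h$ and none of that width is running.
3. At each call, obtain $u_t$ and use it as the control until the next call.
4. At time $T$, stop calling and set the control to zero.

Since $\lambda\le4$, at most $\log_2T+3$ widths occur. The tracking error has no dependence on the dimension.

**Proposition 1 (tracking).** *Under Assumption 1, Algorithm 1 with any $A$-monitor produces a control $v$ with*
$$\mathbb E_Q\int_0^T|u_t-v_t|^2dt\le\frac{CAR\log(2T)}{M}.$$

The proof is in Appendix A.1. On the time scale $1/\lambda_t$, the optimal control is nearly a martingale. Its fluctuations therefore persist long enough to be charged to the budget (3).

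### 3.3 Call Complexity

The controllers below add two safeguards to Algorithm 1: they switch off when a budget on calls or on control energy is exhausted. Their outputs are rounded to $b=\mathcal O(d\Lambda)$ bits.

**Theorem 1 (fixed schedules).** *Suppose Assumption 1 holds and, for some $L\ge1$, either*

*(i) $\Sigma_t\preceq(L/t)I$ at all times and states, or*

*(ii) $p$ is a product of blocks of dimension at most $L$.*

*Then a fixed schedule of $\widetilde{\mathcal O}(L/\varepsilon)$ calls achieves regret at most $\varepsilon$. In particular, $\widetilde{\mathcal O}(d/\varepsilon)$ calls suffice for every backbone.*

Condition (i) says that $\nabla^2\log(p*\mathcal N(0,\sigma^2I))\preceq(L-1)\sigma^{-2}I$ for all $\sigma>0$. Log-concave distributions satisfy it with $L=1$.

**Theorem 2 (arbitrary backbones).** *Under Assumption 1, regret at most $\varepsilon$ is achieved with*

*(a) $\widetilde{\mathcal O}(e^R\sqrt d/\varepsilon)$ calls, using the monitor $\lambda^{\rm out}$;*

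*(b) $\widetilde{\mathcal O}(\sqrt{de^R}/\varepsilon)$ calls, using the monitor $\lambda^{\rm tail}$;*

*(c) $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$ calls, if the model is relaxed so that the call times may depend on the reward.*

The proofs are in Appendices A.3 and A.4. By (c), a near-optimal piecewise constant control with about $\sqrt d$ pieces always exists. The exponential factor in (b) is the cost of not knowing when to switch.

**Relationship to existing discretization bounds.** The analysis of Benton et al. (2024) bounds the error of a fixed grid by the variation of the denoiser, which is of order $d$. Here the error is charged to the control budget, and the variation of the denoiser limits only the number of bursts. Each burst signals a definite decrease in expected posterior variance, and this leads to the square root.

## 4 Lazy Diffusion Control: Lower Bounds

**Theorem 3.** *Let $R\ge8$ and $G=R\sqrt d$. For all $d$ and $b$:*

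*(a) There is a backbone for which every $(N,b)$-controller with regret at most $1/10$ on all rewards satisfying Assumption 1 has*
$$N\ge\frac{c\,\min\{d,\sqrt{de^R}\}}{\log^3(2db)}.$$

*(b) There is a backbone for which every such self-timed controller has $N\ge c\,d/\log^2(2db)$.*

The proof is in Appendix A.5. Together with Theorems 1 and 2, it gives the table in Section 1.1.

The idea is to split the data into $n$ blocks of dimension $k=d/n$, each containing a large random codebook. The posterior mass of a codeword changes by a constant factor in time about $1/k$. The reward multiplies the weights of a few secret codewords by $e^R$, so a codeword must be checked by the time its mass reaches about $e^{-R}$.

Roughly $ne^R$ codewords get that far, and they do so at different times as long as $ne^R\le k$. Balancing the two sides gives $\sqrt{de^R}$. An earlier call does not help, because the candidates are then too numerous to describe in $b$ bits.

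## 5 Conclusion

For exact scores and continuous-time KL control, we have determined how the worst-case number of side-network calls depends on the dimension and the reward strength, up to logarithms and powers of $R$. The result gives one precise sense in which the control correction is lightweight, and it quantifies the benefit of exposed denoiser outputs.

Several questions remain. Our lower bounds are for constant regret, so the optimal dependence on $\varepsilon$ is open. We do not know whether an efficient trigger attains $\sqrt{de^R}$. Learned scores and coarse denoising grids are not covered.

## References

- K. J. Åström and B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *CDC*, 2002.
- J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
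- J. Chang, C. Duan, Y. Jiao, R. Li, Y. Xu, and J. Z. Yang. Inference-time alignment for diffusion models via variationally stable Doob's matching. arXiv:2601.06514, 2026.
- G. Conforti, A. Durmus, and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.*, 2025.
- A.-D. Dinh, D. Liu, and C. Xu. Compress guidance in conditional diffusion sampling. Preprint, 2024.
- D. Donoho. De-noising by soft-thresholding. *IEEE Trans. Inf. Theory*, 1995.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- M. Fukasawa. Efficient discretization of stochastic integrals. *Finance Stoch.*, 2014.
- E. Gobet and N. Landon. Almost sure optimal hedging strategy. *Ann. Appl. Probab.*, 2014.
- W. Heemels, K. Johansson, and P. Tabuada. An introduction to event-triggered and self-triggered control. *CDC*, 2012.
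- F. Liu et al. Timestep embedding tells: It's time to cache for video diffusion model. *CVPR*, 2025.
- Z. Lv et al. FasterCache: Training-free video diffusion model acceleration with high quality. *ICLR*, 2025.
- A. Moitra, A. Risteski, and D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026a.
- A. Moitra, A. Risteski, and D. Rohatgi. The tractability landscape of diffusion alignment. arXiv:2605.11361, 2026b.
- A. Montanari. Sampling, diffusions, and stochastic localization. Preprint, 2023.
- *Settling the query complexity of diffusion model sampling.* arXiv:2612.31494, 2026.
- W. Tang. Fine-tuning of diffusion models via stochastic control: entropy regularization and beyond. Preprint, 2024.
- E. Todorov. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.
- M. Uehara et al. Fine-tuning of continuous-time diffusion models as entropy-regularized control. Preprint, 2024.
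- D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.
- A. Wibisono. Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality. *COLT*, 2025.
- Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- T. Yang, M. Ryu, C.-W. Hsu, G. Tennenholtz, Y. Chi, C. Boutilier, and B. Dai. Diffusion Controller: Framework, algorithms and parameterization. arXiv:2603.06981, 2026.
- Q. Zhu, Z. Ye, H. Liu, Z. Wang, and M. Chen. Training-free adaptation of diffusion models via Doob's $h$-transform. arXiv:2602.16198, 2026.

## A Missing Proofs

### A.1 Proof of Proposition 1

We first show that a large control forces a large expenditure in the near future.

**Lemma 1.** *Let $\sigma$ be a finite stopping time and let $h>0$ be $\mathcal F_\sigma$-measurable. On the event $h\lambda_\sigma\le2$,*
$$h|u_\sigma|^2\le6A\,\mathbb E_Q\Big[\int_\sigma^{\sigma+h}|u_t|^2dt\,\Big|\,\mathcal F_\sigma\Big].$$

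*Proof.* Condition on $\mathcal F_\sigma$ and assume $u_\sigma\neq0$. Put $\theta=u_\sigma/|u_\sigma|$ and $f=\langle\theta,Y_{\sigma+h}-Y_\sigma-hm_\sigma\rangle$. Under both $P$ and $Q$, $f$ is $h\langle\theta,X-m_\sigma\rangle$ plus independent $\mathcal N(0,h)$ noise.

The KL divergence between the two laws of the path on $[\sigma,\sigma+h]$ is $I=\frac12\mathbb E_Q\int_\sigma^{\sigma+h}|u_t|^2dt$. Cauchy–Schwarz gives $(\mathbb E_Qf-\mathbb E_Pf)^2\le2H^2(\mathbb E_Pf^2+\mathbb E_Qf^2)$. Therefore, for any $h$,
$$h|u_\sigma|^2\le2I\big(2+h\,\theta^\top(\Sigma_\sigma+\Sigma_\sigma^q)\theta+h|u_\sigma|^2\big).\tag{4}$$
When $h\lambda_\sigma\le2$, the bracket is at most $4+2A\le6A$. ∎

**Step 1: bound the error by a weighted quadratic variation.** For $t<T$, let $\ell_t$ be the smallest width of a running burst. It is constant between calls. No burst of width $\ell_t/2$ is running, so $\lambda_t\ell_t<2$.

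Put $D_t=\Sigma_t^q-\Sigma_t$. Applying (1) to $p$ and to $q$ gives
$$du_t=-\Sigma_tu_t\,dt+D_t\,dW_t^Q,$$
where $W^Q$ is a $Q$-Brownian motion.

Let $[s,s')$ be an interval between consecutive calls, truncated at $T$. Then $s'-s\le\ell_s/M$ and $\|\Sigma_t\|\le2/\ell_s$ on the interval. The Itô isometry and Cauchy–Schwarz give
$$\mathbb E_Q\int_s^{s'}|u_t-u_s|^2dt\le\frac2M\mathbb E_Q\int_s^{s'}\ell_t\|D_t\|_F^2dt+\frac8{M^2}\mathbb E_Q\int_s^{s'}|u_t|^2dt.$$
The number of intervals is bounded deterministically. Summing and using (3), it suffices to prove
$$\mathbb E_Q\int_0^T\ell_t\|D_t\|_F^2dt\le CAR\log(2T).\tag{5}$$

**Step 2: sum by parts.** Itô's formula gives
$$d|u_t|^2=(\|D_t\|_F^2-2u_t^\top\Sigma_tu_t)\,dt+d(\text{martingale}).$$
In expectation, this is the known evolution of relative Fisher information (see Wibisono, 2025). Multiply by $\ell_t$ and sum over the intervals between calls. Since $\ell_t\|\Sigma_t\|\le2$, the left side of (5) is at most
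$$8R+\mathbb E_Q\big[\ell_{T-}|u_T|^2\big]+\mathbb E_Q\sum_{0<s<T}(\ell_{s-}-\ell_s)_+|u_s|^2.$$
By continuity, $\ell_{T-}\lambda_T\le2$. Lemma 1 and (3) bound the second term by $12AR$.

Suppose $\ell$ drops to $h$ at time $s>0$. A burst of width $h$ starts at $s$, so $\lambda_s\ge1/h$. Continuity gives $\lambda_s\le2/\ell_{s-}$. Hence $\ell_{s-}=2h$ and $h\lambda_s=1$.

The drop therefore contributes $h|u_s|^2$, which Lemma 1 charges to the interval $[s,s+h)$. Bursts of equal width are disjoint, so each width contributes at most $12AR$. There are at most $\log_2T+3$ widths, which proves (5). ∎

### A.2 From Tracking Error to Regret

**Lemma 2.** *Let $S_t$ be adapted, nondecreasing and right-continuous, with $S_{0-}=0$ and jumps at most $a$. Suppose $\mathbb E[S_\infty-S_\sigma\mid\mathcal F_\sigma]\le a$ for all stopping times $\sigma$. Then $\Pr(S_\infty>3ka)\le2^{-k}$ for all integers $k\ge0$.*

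*Proof.* When $S$ first exceeds a level $x\ge0$, it is at most $x+a$. By Markov's inequality, it then exceeds $x+3a$ with conditional probability at most $1/2$. Iterate. ∎

Proposition 1 bounds an expectation under $Q$, whereas the regret (2) is an expectation under the controlled law. The next lemma makes the transfer.

**Lemma 3.** *Put $\eta=c\varepsilon/(R\log(2R/\varepsilon))$. There are parameters with $\log T=\mathcal O(\Lambda)$, $M=\widetilde{\mathcal O}(A/\varepsilon)$ and $b=\mathcal O(d\Lambda)$ for which the following holds. Let $v$ be the control of Algorithm 1, rounded to $b$ bits. Let $v'$ be a control that equals $v$ outside an event of $Q$-probability at most $\eta$. Obtain $\tilde v$ by switching $v'$ off when $\frac12\int|v'|^2$ reaches $E_0=CR\log(2/\eta)$. Then $\tilde v$ has regret at most $\varepsilon$.*

*Proof.* Let $X'$ be an independent draw from $\pi_T$. Under $P$, the estimator $Y_T/T$ shows that $\mathbb E|X-X'|^2\le2d/T$. By (3) and Jensen's inequality,
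$$\frac12\mathbb E_Q\int_T^\infty|u_t|^2dt=\mathbb E_Q\big[r(X)-\log\mathbb E_{\pi_T}e^r\big]\le\mathbb E_Q\big[r(X)-\mathbb E_{\pi_T}r\big]\le e^RG\sqrt{2d/T}.$$

Let $T$ be the smallest power of two above $2d(e^RG/\eta)^2$. Take $M=\lceil AR\log(2T)/\eta\rceil$, and round the outputs to Euclidean accuracy $\sqrt{\eta/T}$. Proposition 1 then gives $\mathbb E_Q\int_0^\infty|u-v|^2\le C\eta$.

By (3) and Lemma 2, $Q(\int|u|^2\ge E_0/2)\le\eta$. Markov's inequality for $\int|u-v|^2$ now gives $Q(\tilde v\ne v)\le C\eta$.

Put $F_t=\frac12\int_0^t|u-\tilde v|^2$, and let $\sigma\le\infty$ be the first time $F$ reaches $1$. The bounds above show that $\mathbb E_QF_\sigma\le C\eta$. On $\mathcal F_\sigma$ we have $H^2\le D_{\rm KL}(Q\|P^{\tilde v})=\mathbb E_QF_\sigma$. Since $0\le F_\sigma\le1$,
$$\mathbb E^{\tilde v}F_\sigma\le2\mathbb E_QF_\sigma+2H^2\le C\eta.$$

On $\{\sigma<\infty\}$, the conditional form of (2) bounds $\mathbb E^{\tilde v}[F_\infty-F_\sigma\mid\mathcal F_\sigma]$ by $R+E_0$. Also $\mathbf 1\{\sigma<\infty\}\le F_\sigma$. The regret is thus at most $C\eta(1+R+E_0)\le\varepsilon$. ∎

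### A.3 Proof of Theorem 1

**Step 1: the posterior is sub-Gaussian.** We claim that, with $P$-probability at least $1-\eta e^{-R}$, the posterior $\pi_t$ is sub-Gaussian with variance proxy $L'/t$ for all $t\in[1,T]$, where $L'=\mathcal O(L+\Lambda)$.

Under (i) this always holds. Indeed, the Hessian of the log-Laplace transform of $\pi_t$ is the posterior covariance at a shifted state.

Under (ii), fix a block $i$ and a power of two $t_0\le T$. The variable
$$Z=\exp\big(t_0|X^i-Y^i_{t_0}/t_0|^2/4\big)$$
has mean at most $2^{L/2}$. Doob's maximal inequality and a union bound give $\sup_t\mathbb E[Z\mid\mathcal F_t]\le e^{C(L+\Lambda)}$ for all $i$ and $t_0$, with the required probability.

By Jensen's inequality, for $t\in[t_0,2t_0]$ each block then has squared $\psi_2$-norm $\mathcal O((L+\Lambda)/t)$ about its posterior mean. The blocks are independent under $\pi_t$, so the claim follows.

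**Step 2: the schedule is deterministic.** A centered variable $Z$ with variance proxy $s^2$ satisfies $\mathbb Ee^{Z^2/(4s^2)}\le\sqrt2$. By Jensen's inequality, $\mathbb E_\nu Z^2\le4s^2(R+1)$ whenever $\nu$ has density at most $e^R$. On the event of Step 1 we therefore have, for all $t\le T$,
$$\lambda_t^{\rm tail}\le\bar\lambda_t:=\min\{4,\;8RL'/t\}.$$

Run Algorithm 1 with the $1$-monitor $\max(\lambda^{\rm tail},\bar\lambda)$. Outside an event of $Q$-probability $\eta$, it follows the fixed schedule generated by $\bar\lambda$. In that schedule, bursts of width $h$ start only at times $t\le8RL'h$, so there are at most $8RL'+1$ of them. Lemma 3 completes the proof. ∎

### A.4 Proof of Theorem 2

**Lemma 4.** *Let $\sigma_1<\sigma_2<\cdots$ be stopping times at least $h$ apart, let $\kappa\ge1$ be an integer, and let $\gamma>0$. Suppose that, whenever $\sigma_i<\infty$,*
$$\operatorname{tr}\Sigma_{\sigma_i}-\mathbb E_P[\operatorname{tr}\Sigma_{\sigma_i+\kappa h}\mid\mathcal F_{\sigma_i}]\ge\gamma/h.\tag{6}$$
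*Then, after any stopping time $\sigma$, the conditional expected number of finite $\sigma_i$ under $P$ is at most $1+2\sqrt{\kappa d/\gamma}$.*

*Proof.* Fix $H>0$. At most $1+H/h$ of the times lie in $[\sigma,\sigma+H)$. Estimating $X$ by $(Y_{\sigma+H}-Y_\sigma)/H$ gives
$$\mathbb E_P[\operatorname{tr}\Sigma_{\sigma+H}\mid\mathcal F_\sigma]\le d/H.$$
By (1), this also bounds the conditional mean of $\int_{\sigma+H}^\infty\|\Sigma_t\|_F^2dt$.

By (6), each later interval $[\sigma_i,\sigma_i+\kappa h)$ contributes at least $\gamma/h$ to that integral in conditional mean. Each point lies in at most $\kappa$ such intervals. So the expected number of later times is at most $\kappa dh/(\gamma H)$. Take $H=h\sqrt{\kappa d/\gamma}$. ∎

Suppose (6) holds at the start of every burst of width $h<T$. Lemmas 2 and 4, together with $Q\le e^RP$, show that every width has $\mathcal O(\Lambda(1+\sqrt{\kappa d/\gamma}))$ bursts outside an event of $Q$-probability $\eta$.

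Switch the controller off if this count is exceeded. Lemma 3 then gives regret at most $\varepsilon$ with $\widetilde{\mathcal O}(A\sqrt{\kappa d/\gamma}/\varepsilon)$ calls. It remains to verify (6) at a burst start $\sigma$.

**Part (a).** Let $a$ be the vector of eigenvalues of $h\Sigma_\sigma$, so $|a|\ge1$. The best linear estimator based on the next $h$ units of time has error covariance $\Sigma_\sigma(I+h\Sigma_\sigma)^{-1}$. The expected trace therefore drops by at least
$$\frac1h\sum_i\frac{a_i^2}{1+a_i}\ge\frac1h\cdot\frac{|a|^2}{1+|a|}\ge\frac1{2h}.$$
Thus $\kappa=1$, $\gamma=1/2$ and $A=e^R$.

**Part (b).** There are a unit vector $\theta$ and a measure $\nu\le e^R\pi_\sigma$ such that $Z=\sqrt h\langle\theta,X-m_\sigma\rangle$ has $\mathbb E_\nu Z^2\ge1$. Hence
$$\mathbb E_{\pi_\sigma}(Z^2-\tfrac12)_+\ge\tfrac12e^{-R}.$$

The next $\kappa h$ units of time reveal $Z+\xi$, where $\xi\sim\mathcal N(0,1/\kappa)$ is independent of $Z$. Let $\hat Z$ be the soft-thresholding of $Z+\xi$ at level $a=8^{-1/2}$ (Donoho, 1995). If $|\xi|\le a$, then $|Z-\hat Z|\le\min(|Z|,2a)$. Otherwise $|Z-\hat Z|\le2|\xi|$. For $\kappa=\lceil CR\rceil$ it follows that
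$$\mathbb EZ^2-\mathbb E(Z-\hat Z)^2\ge\mathbb E(Z^2-\tfrac12)_+-4\mathbb E[\xi^2;|\xi|>a]\ge\tfrac14e^{-R}.$$

The expected posterior variance does not increase in any direction, so the trace drops at least as much as the variance along $\theta$. Thus (6) holds with $\gamma=e^{-R}/4$, and $A=1$.

**Part (c).** Use the $2$-monitor $\max\{\|\Sigma_t\|,\|\Sigma^q_t\|,|u_t|^2\}$. Bursts that start with $h\|\Sigma_\sigma\|\ge1$ are counted as in (a). Bursts that start with $h\|\Sigma_\sigma^q\|\ge1$ are counted by the same argument applied to $q$ and $Q$.

Every other burst has $h|u_\sigma|^2\ge1$, with both covariances of norm below $1/h$. Inequality (4) then gives $I\ge1/10$. By (3), the conditional expected number of such bursts of a given width is at most $10R$ under $Q$. Lemmas 2 and 3 finish the proof. ∎

### A.5 Proof of Theorem 3

Suppose $N$ is below the stated bound. Since $N\ge1$ and $c$ is small, $d$ is large, and $N\le d$. Choose parameters as follows.

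- For (a), replace $R$ by $\min\{R,\log d\}$, and put $n=\lfloor\sqrt{de^{-R}}\rfloor$ and $k=\lfloor\sqrt{de^R}\rfloor$.
- For (b), put $R=8$, $n=1$ and $k=d$.

In both cases put
$$\Gamma=C_1\log^2(2db),\qquad\delta=e^{-\Gamma},\qquad\alpha=e^{-R}/n,\qquad j_0=\lfloor k/8\rfloor,$$
where $C_1$ is a large constant. Taking $c$ small relative to $C_1$ ensures $\Gamma\le k/100$. We will bound the value averaged over a random reward, so we may assume that the controller is deterministic.

**Step 1: construct the instance.** The backbone has $n$ independent blocks in $\{\pm1\}^k$, and the remaining coordinates are zero. For each block and each $j\in\{j_0+1,\dots,2j_0\}$, draw a codebook of $2^j$ independent uniform *words*.

With probability $1/2$, the block is uniform on the cube. Otherwise it is a uniform word from a uniformly chosen codebook, which we call the *drawn word*. The words within each block are distinct except with probability at most $n2^{1-k/2}$.

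Declare each word *special* independently with probability $\alpha$. The reward is $R$ if some block equals one of its special words, and $0$ otherwise. Rescaling space and time gives Assumption 1 with $G\le R\sqrt d$.

For a word $x$ in codebook $j$, using the coordinates of its own block, define
$$\rho_t(x)=\prod_{i=1}^k\frac{e^{x_iY_{t,i}}}{\cosh Y_{t,i}},\qquad w_t(x)=\frac{\rho_t(x)}{2j_02^j},\qquad Z_t=\frac12+\sum_{x\text{ in the block}}w_t(x).$$
The mean of $\rho_t(x)$ over a uniform $x$ is $1$. When the words are distinct, the posterior probability that the block equals $x$ satisfies
$$\pi_t(x)\le2w_t(x)/Z_t\le4w_t(x).\tag{7}$$

Call a word *light* if $w_t(x)\le\delta$, *critical* if $\delta<w_t(x)\le1/\delta$, and *dominant* otherwise. All words are light at time $0$.

Fix codebooks with distinct words. Let $\mathbb P$ be the law under which the special set is independent of $Y\sim P$, and the calls and outputs are computed along this uncontrolled path. Let $\mathbb P^v$ be the corresponding controlled law.

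For each word $x$, let $s(x)$ be the first call at which it is not light. Summing over the words for which such a call exists, put
$$U=\alpha\sum_x\log\big(1+e^R\pi_{s(x)}(x)\big).$$

**Step 2: bound the value of the calls.**

**Lemma 5.** *If $\mathbb P(U>1/50)\le\frac12e^{-25R(R+1)}$, then the controller has regret greater than $1/10$ for some special set.*

*Proof.* In each block, the total mass of special words has mean at least $\alpha/2$ and variance at most $\alpha2^{-j_0}$. By Chebyshev's inequality, with probability at least $0.99$ it is at least $0.45\alpha$ in every block. In that case
$$J^\star\ge\log\big(1+0.44(1-e^{-R})\big)\ge0.35.$$
So the average optimal value exceeds $0.3$.

The average value of the controller is $\bar J=\mathbb E^vr-K$, where $K=D_{\rm KL}(\mathbb P^v\|\mathbb P)$. We show that $\bar J\le0.1$. We may assume $\bar J\ge0$, so that $K\le R$.

*The transcript.* We use an argument in the spirit of presampling (Unruh, 2007). At each call, reveal which non-light words are special, and then reveal the output of the side network.

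Given the path and this transcript, the unrevealed indicators follow their product prior conditioned on consistency with the outputs. Let $\varpi$ be the prior probability of this consistency event, given the revealed indicators. The conditional law does not change between calls, because the wrapper uses only the path and the outputs. For the same reason, it is the same under $\mathbb P^v$ and $\mathbb P$.

For a fixed path, the outputs determine which words are revealed. There are at most $2^{Nb}$ output sequences up to any given call. Summing over them and over the calls gives
$$\mathbb P\big(\varpi<2^{-Nb}\delta\text{ at some call}\big)\le N\delta.$$

Call an unrevealed word a *suspect* if its conditional probability of being special exceeds $2\alpha$. Its marginal then has KL divergence at least $\alpha/3$ from the prior. These divergences sum to at most $\log(1/\varpi)$. So when $\varpi\ge2^{-Nb}\delta$, there are at most $3(Nb+\Gamma)/\alpha$ suspects. All of them are light at that call.

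*Marking.* At each call, do the following in order.

1. Halt if the running value of $U$, including this call, exceeds $1/50$. This is known before anything is revealed.
2. Mark the revealed special words.
3. Halt if $\varpi<2^{-Nb}\delta$. Otherwise mark all suspects.

Halting ends the marking and does not affect the controller. By hypothesis and the choice of $\Gamma$, $\mathbb P(\text{halt})\le e^{-25R(R+1)}$. Binary data processing gives
$$\mathbb P^v(\text{halt})\le\frac{K+\log2}{25R(R+1)}\le\frac1{25R}.$$

*The potential.* Put
$$\Phi_t=\log\Big(1+e^R\sum_{x\text{ marked}}\pi_t(x)\Big),$$
and let $\Delta$ be the sum of its jumps at calls. Marking $x$ raises $\Phi$ by at most $\log(1+e^R\pi_t(x))$.

An unmarked word about to be revealed is special with conditional probability at most $2\alpha$. Such words contribute at most $2/50$ to $\mathbb E^v\Delta$. By (7), suspects contribute at most $12Ne^R\delta(Nb+\Gamma)/\alpha\le0.01$. Hence $\mathbb E^v\Delta\le0.05$.

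Between calls, $e^{\Phi_t}$ is a bounded $\mathbb P$-martingale. So $e^{\Phi_\infty-\Delta}$ has $\mathbb P$-mean $1$, and the Donsker–Varadhan inequality gives
$$\mathbb E^v\Phi_\infty\le K+0.05.$$

If some block equals a marked word, then $\Phi_\infty\ge R$. If no halt occurs, the conditional probability that some block equals an unmarked special word is at most $2\alpha n=2e^{-R}$. Therefore
$$\bar J\le\mathbb E^v\Phi_\infty+2Re^{-R}+R\,\mathbb P^v(\text{halt})-K\le0.05+0.01+0.04=0.1.\qquad∎$$

**Step 3: reduce to critical words on a grid.** We now average over the codebooks. In each block, the sample is then uniform on the cube and independent of the chosen codebook index. The undrawn words are independent and uniform, and they are independent of the path.

Take the grid of spacing $d^{-5}$ on $[0,d^2]$. Let $\bar t$ be $t$ rounded up to the grid and capped at $d^2$. Let $\mathcal E$ be the event that all of the following hold on the $nk$ active coordinates.

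- For all $t\le d^2$, $\|Y_t-Y_{\bar t}\|_1\le1/2$. Then each $w_t(x)$ and each $Z_t$ is within a factor $e$ of its value at $\bar t$.
- For all $t\ge d^2$ and all $i$, $X_iY_{t,i}\ge t/2$. Then, after time $d^2$, a word is dominant if it equals its block's sample and is light otherwise.
- At every grid time, every undrawn word has $w_t(x)\le1/(e\delta)$.

Gaussian tail bounds handle the first two conditions. The third follows from Markov's inequality, since the sum of $w_t$ over undrawn words has mean at most $n/2$. Thus the average probability of $\mathcal E^c$ is at most $e^{-\Gamma/2}$.

On $\mathcal E$, with distinct words, at most $n$ words are ever dominant. They contribute at most $(R+1)e^{-R}\le1/100$ to $U$. Let $U_{\rm crit}$ be the contribution of the words that are critical at time $s(x)$. It remains to show that $U_{\rm crit}\le1/100$ with the probability required by Lemma 5.

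Call a word *near-critical* if $|\log w_t(x)|\le\Gamma+1$. We will use the following count:
$$\text{for any value of }\rho_t(x),\text{ at most }4\Gamma\text{ indices }j\text{ make }x\text{ near-critical.}\tag{8}$$

**Step 4: prove (a).** On $\mathcal E$, (7) shows that a call at time $t$ adds at most $\alpha\,\Xi_{\bar t}$ to $U_{\rm crit}$, where
$$\Xi_t=\sum_{x\text{ near-critical at }t}\min\{R+1,\;11e^Rw_t(x)\}.$$

Fix a grid time. Given the path and the drawn words, the undrawn words contribute independent terms in $[0,R+1]$. By (8), their total mean is at most $22e^Rn\Gamma/j_0=\mathcal O(\Gamma)$.

Also by (8), each block has a near-critical drawn word with probability at most $2\Gamma/j_0$, independently across blocks. The expected number of such blocks is $\mathcal O(\Gamma)$.

Chernoff bounds and a union bound over the grid give $\max_t\Xi_t\le CR\Gamma$, except with average probability $e^{-\Gamma/2}$. Neither this event nor $\mathcal E$ depends on the controller. We can therefore fix codebooks with distinct words for which both hold with probability at least $1-8e^{-\Gamma/2}$.

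On their intersection,
$$U_{\rm crit}\le\frac{CNR\Gamma}{ne^R}\le\frac1{100},$$
because $ne^R\ge\frac12\sqrt{de^R}$ and $R\Gamma\le C_1\log^3(2db)$. Since $R\le\log d$, a large $C_1$ makes the failure probability small enough for Lemma 5. This proves (a).

**Step 5: prove (b).** Here $n=1$, so $\alpha\log(1+e^R\pi)\le\pi$. Condition on the special set. Let $t_i$ be the rounded time of call $i$, with $t_0=0$ and with $t_i=d^2$ if the call is not made. Because the controller is self-timed, $t_i$ is $\mathcal F_{t_{i-1}}$-measurable.

A word counted at call $i$ was light at the preceding call, or at time $0$ if $i=1$. On $\mathcal E$, (7) therefore gives
$$U_{\rm crit}\le2e^2\sum_{i=1}^N\sum_x\frac{w_{t_i}(x)}{Z_{t_i}}\,\mathbf 1\{w_{t_{i-1}}(x)\le e\delta,\ x\text{ near-critical at }t_i\}.\tag{9}$$

Let $\bar P$ be the law of $Y$ when $X$ is uniform on the cube, and let $P_x$ be its law given $X=x$. On $\mathcal F_t$, the densities of $P$ and $P_x$ with respect to $\bar P$ are $Z_t$ and $\rho_t(x)$. So the $P$-mean of the inner sum in (9) equals $\mathbb E_{\bar P}\Psi_{t_{i-1},t_i}$, where, for grid times $s\le t$,
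$$\Psi_{s,t}=\sum_xw_s(x)\,\mathbf 1\{w_s(x)\le e\delta\}\,P_x(x\text{ near-critical at }t\mid\mathcal F_s).$$

Under $\bar P$, the path is independent of the codebooks. For a fixed path, $\Psi_{s,t}$ is a sum of independent terms in $[0,e\delta]$. By (8), its mean is at most $2\Gamma/j_0\le1$, so its variance is at most $e\delta$. Averaged over the codebooks,
$$\mathbb E_{\bar P}\max_{s\le t}\Psi_{s,t}\le\frac{2\Gamma}{j_0}+(d^7+1)\sqrt{e\delta}\le\frac{C\Gamma}d.$$

Fix codebooks with distinct words for which this expectation and $P(\mathcal E^c)$ are each at most four times their average bounds. This choice does not depend on the controller. Markov's inequality applied to (9) gives
$$\mathbb P(U>1/50)\le\frac{CN\Gamma}d+4e^{-\Gamma/2}.$$
Since $R=8$, this meets the hypothesis of Lemma 5 when $N<cd/\log^2(2db)$ and $c$ is small enough. This proves (b). ∎
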